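# ASYMPTOTICALLY SHARP LIMITS ON THE EFFICIENCY OF MINIMIZATION ALGORITHMS THAT USE LINEAR INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider algorithms which minimize a uniformly convex entire function of $n\ge2$ variables by evaluating arbitrary continuous linear functionals of it, in exact arithmetic. They may be adaptive and randomized, and their memory is unlimited. We prove that on almost every such function, with respect to a Gaussian perturbation, the order of convergence per functional is at most $1+(2+o(1))(\log n)/n^2$ as $n\to\infty$. Function values alone attain this asymptotic order. For algorithms which see the function and its gradient along each of a connected sequence of search lines, the corresponding optimal order per line is $1+(1+o(1))(\log n)/n$.

## 1. INTRODUCTION

A minimization algorithm can be programmed only after each of its operations has been reduced to finitely many measurements of the objective function. There is much freedom in this reduction. One may measure values, partial derivatives, products of the Hessian with vectors, higher derivatives or integrals. One may also keep all past measurements, randomize, and exploit the smoothness of the function by interpolation of high degree. Klessig and Polak [1] showed that the Polak-Ribière method admits a reduction which preserves its known rate of convergence. We ask how fast the best reduction of any method can be.

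We shall answer this question, to leading order in the dimension, for the problem

(1.1) $$\min\{f(z)\mid z\in\mathbb R^n\},\qquad n\ge2 .$$

Here $f$ belongs to the class $\mathcal F$ of real functions which extend to entire functions on $\mathbb C^n$ and which satisfy, for some $0<m\le M<\infty$,

(1.2) $$mI\le\nabla^2f(z)\le MI\quad\text{for all } z\in\mathbb R^n .$$

We write $\hat z$ for the minimizer and $H$ for $\nabla^2f(\hat z)$. A worst-case limit on the rate of convergence in $\mathcal F$ holds in every larger class as well.

(1.3) **Definition:** An *algorithm* makes a sequence of observations of $f$. After the $k$-th it names an estimate $z_k$ of $\hat z$. Each observation and each estimate is selected by a measurable rule from the answers received so far and from a random input independent of $f$. The rules are defined for all possible answers, and the arithmetic is exact.

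(i) In a *scalar algorithm*, an observation returns the value at $f$ of one real linear functional. Any functional which is continuous under uniform convergence on compact subsets of $\mathbb C^n$ may be selected.

(ii) In a *line algorithm*, an observation returns $f$ and $\nabla f$ at all points of one line in $\mathbb R^n$. Each line after the first must meet its predecessor. □

All the measurements listed above fall under (i), a gradient being $n$ observations. Conjugate gradient and variable metric methods fall under (ii), whether their line searches are truncated or exact.

(1.4) **Definition:** The *lower* and *upper efficiency* of a sequence of errors $e_k\ge0$ are the lower and upper limits, as $k\to\infty$, of
$$\frac1k\log\max\{1,\log(1/e_k)\}.$$
Unless we say otherwise, $e_k=\|z_k-\hat z\|$. □

For a convergent sequence, the lower efficiency is the logarithm of the R-order per observation. Two earlier results indicate what can be achieved.

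(1.5) **Theorem (Klessig-Polak [1]):** Let $f$ be three times continuously differentiable and satisfy (1.2). If the second implementation in [1], restarted every $n$ iterations, constructs an infinite sequence, then $z_i\to\hat z$, and $\|z_{i+n}-\hat z\|=O(\|z_i-\hat z\|^2)$ as $i$ runs through the multiples of $n$. □

(1.6) **Theorem (Brent [2]):** For each $r\ge1$ there is a method for smooth systems of $n$ equations which converges locally to a regular zero, with order $r+1$ per cycle of $n(n+2r+1)/2$ evaluations of components. □

Theorem (1.5) guarantees efficiency $(\log2)/n$ per line. With $r$ near $n/\log n$, Theorem (1.6) guarantees $(2+o(1))(\log n)/n^2$ per evaluation. For quasi-Newton methods, orders of the form $1+(1+o(1))(\log n)/n$ per iteration were obtained in [3] and [4].

The limits from above that we know of concern narrower classes of algorithms. Brent, Winograd and Wolfe [5] allow unlimited memory, but treat one variable and derivatives at points. Jankowska [6] treats the information used by multivariate secant methods. Traub and Woźniakowski [7] allow general linear information in stationary iterations without memory. The kind of information can matter, since Kacewicz [8] raised the order of an iteration by measuring an integral. For linear systems, the threshold of about $n^2/2$ scalar products was found by Rabin [9].

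We shall show that the greatest efficiency of a scalar algorithm is

(1.7) $$\frac{2\log n+O(\log\log n)}{n^2},\qquad n\to\infty,$$

and that the greatest efficiency of a line algorithm is

(1.8) $$\frac{\log n+O(\log\log n)}{n},\qquad n\to\infty .$$

These values are attained on every $f\in\mathcal F$. No algorithm exceeds them on more than a null set of Gaussian perturbations of any given function. Thus, to leading order, no linear measurement is worth more than a function value.

A common way to limit an algorithm is to alter $f$ in a small ball which contains no sample point. That is impossible for analytic functions, and it is useless against functionals such as integrals. We use instead polynomial factors which hide a perturbation from all old observations. We combine them with an inequality which converts uncertainty about the Hessian into uncertainty about the minimizer. The conditioning of Gaussian measures on adaptive information is a standard device [10], and our use of "almost every" follows [11].

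Section 2 shows that (1.7) and (1.8) are attained, in Theorem (2.2). Section 3 shows that they cannot be exceeded. Its deterministic part is Theorem (3.12), and the main result of the paper is Theorem (3.25).

## 2. AN IMPLEMENTATION WHICH USES FUNCTION VALUES ONLY

The local part of the following algorithm is the Newton method with a reused difference matrix, as in Shamanskii [12] and Brent [2], and we claim no novelty for it. A precision parameter, reduced whenever a test fails as in [1], makes it converge from any starting point. We denote the coordinate vectors by $\mathbf e_i$.

(2.1) **Algorithm**

*Step 0:* Select $z\in\mathbb R^n$. Set $\varepsilon=1/2$ and $r=\lceil n/\log n\rceil$.

*Step 1:* As long as one of the points $z\pm\varepsilon\mathbf e_i$ gives a smaller value of $f$ than $z$ does, replace $z$ by such a point.

*Step 2:* Compute the matrix $B$ with entries
$$B_{ij}=\varepsilon^{-2}[f(z+\varepsilon\mathbf e_i+\varepsilon\mathbf e_j)-f(z+\varepsilon\mathbf e_i)-f(z+\varepsilon\mathbf e_j)+f(z)].$$
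If $B$ is singular, go to Step 5.

*Step 3:* Let $g(\cdot)$ be the forward difference gradient with increment $\varepsilon^{r+1}$. Set $y_0=z$ and $y_{j+1}=y_j-B^{-1}g(y_j)$ for $j=0,\dots,r-1$.

*Step 4:* If $\|g(y_r)\|\le\varepsilon^r$, replace $z$ by $y_r$ and $\varepsilon$ by $\varepsilon^r$, and go to Step 2.

*Step 5:* Halve $\varepsilon$ and go to Step 1. □

In the *gradient version* of (2.1) we take $g=\nabla f$ and $B\mathbf e_i=[\nabla f(z+\varepsilon\mathbf e_i)-\nabla f(z)]/\varepsilon$. Joining successive evaluation points makes this version a line algorithm. In both versions, $z_k$ is the value of $z$ after $k$ observations.

(2.2) **Theorem:** There is an absolute constant $C_0$ such that, for every $f\in\mathcal F$ and every starting point, algorithm (2.1) has lower efficiency at least
$$(2\log n-2\log\log n-C_0)/n^2,$$
and its gradient version has lower efficiency at least
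$$(\log n-\log\log n-C_0)/n .$$

**Proof:** Step 1 terminates, because a level set of $f$ contains finitely many points of a lattice. At its end, every partial derivative of $f$ at $z$ is at most $M\varepsilon/2$ in modulus. After a successful Step 4 we also have $\nabla f(z)=O(\varepsilon)$, with the new $\varepsilon$. Hence $\|z-\hat z\|=O(\varepsilon)$ at every entry to Step 2. Between two entries, $\varepsilon$ is at least halved.

For small $\varepsilon$ we therefore have $B=H+O(\varepsilon)$. If $H_j$ is the mean of $\nabla^2f$ over the segment from $\hat z$ to $y_j$, then
$$y_{j+1}-\hat z=B^{-1}\big[(B-H_j)(y_j-\hat z)+\nabla f(y_j)-g(y_j)\big].$$
By induction, $\|y_j-\hat z\|=O(\varepsilon^{j+1})$ for $j\le r$. Thus $g(y_r)=O(\varepsilon^{r+1})$, and the test in Step 4 is passed in all but finitely many cycles.

Each successful cycle multiplies $\log(1/\varepsilon)$ by $r$. It uses at most $W=(n+1)(n+2)/2+(r+1)(n+1)$ observations, or $W=n+r+1$ in the gradient version. The lower efficiency is therefore at least $(\log r)/W$, which gives both bounds. □

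## 3. A BOUND ON THE EFFICIENCY OF ALL SCALAR AND LINE ALGORITHMS

We first describe the random function. Let $\theta(z)=\exp(-\sum_j (z^{(j)})^2)$, where the $z^{(j)}$ are the coordinates of $z$. For multi-indices $\alpha$, set

(3.1) $$\psi_\alpha(z)=\theta(z)\frac{z^\alpha}{|\alpha|!},\qquad \xi=\sum_\alpha c_\alpha\psi_\alpha,$$

where the $c_\alpha$ are independent standard normal variables.

Almost surely $c_\alpha=O(1+|\alpha|)$. Then $\xi/\theta$ is entire, and it and its derivatives are $O(e^{2\|z\|})$. Hence $\xi$ is entire and has a bounded Hessian on $\mathbb R^n$. In particular, if $f_0\in\mathcal F$, the probability that $f_0+\varepsilon\xi\in\mathcal F$ tends to one as $\varepsilon\to0$. We also note that

(3.2) $$\sum_\alpha\big(|\psi_\alpha(z)|^2+\|\nabla\psi_\alpha(z)\|^2\big)\ \text{ is bounded on bounded subsets of }\mathbb C^n .$$

Until Theorem (3.25), we fix an algorithm and a real entire function $f_0$, and we take $f=f_0+\xi$. We also fix an integer $R\ge1$. Let $\mathcal F_R$ consist of those functions in $\mathcal F$ for which

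- (1.2) holds with $m=1/R$ and $M=R$;
- $\|\hat z\|\le R$;
- $|f|\le R$ on the complex ball of radius one about $\hat z$.

The union of the classes $\mathcal F_R$ is $\mathcal F$.

We divide the observations into blocks of length $v$, the $b$-th block ending with observation $bv$.

(3.3) **Definition:** Positive integers $p,q,v,\kappa$, with $\kappa\ge3$, are *admissible* for scalar algorithms if

(3.4) $$v=pq,\qquad v+(q-1)n<\frac{n(n+1)}2,\qquad \prod_{l=1}^q\min\Big\{\kappa-1,\,1+\frac{3(\kappa-1)}l\Big\}>v\binom{n+2}2 .$$

They are *admissible* for line algorithms if

(3.5) $$v=p=n-q-1,\qquad \binom{q+3\kappa-3}{q}>v(q+1)(3\kappa-2).\qquad\square$$

**Notation:** We fix admissible integers, depending only on $n$, and study the first $h$ blocks. Set

(3.6) $$\gamma=15\kappa(p+1),\qquad N=3\kappa^h,\qquad K=\exp\big((2\kappa)^h\big),\qquad \rho=K^{-\gamma^{h+1}},$$

and let $T$ be the least integer with $2^{-T}\le\rho^n$. The letter $C$ denotes constants which depend only on $n$ and $R$. We always assume that $h$ is large in terms of $n$ and $R$. In particular, every quantity of the form $C^NN!$ is at most $K^{1/2}$.

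Let $\mathcal P$ be the span of the $\psi_\alpha$ with $|\alpha|\le N$, with the Euclidean norm in which these functions are orthonormal. Both $T$ and $\dim\mathcal P$ are at most $C^h$.

Let $U_k$ be the subspace of $\mathcal P$ on which all the functionals evaluated in the first $k$ observations vanish. When $f\in\mathcal F_R$, we define a seminorm on $\mathbb R^n$ by

(3.7) $$|\mu|_k=\max\{\langle H^{-1/2}\mu,\nabla\varphi(\hat z)\rangle\mid\varphi\in U_k,\ \|\varphi\|\le1\}.$$

Adding $t\varphi$ to $f$ moves the minimizer with initial velocity $-H^{-1}\nabla\varphi(\hat z)$. Thus $|H^{-1/2}u|_k$ measures the uncertainty which remains in $\langle u,\hat z\rangle$ after $k$ observations.

The square of (3.7) is a quadratic form in $\mu$. We denote by $s_b$ the square root of the $q$-th largest eigenvalue of $|\cdot|_{bv}^2$.

Finally, let $\Gamma$ be a $q\times n$ matrix whose entries are independent and uniform on $[-1,1]$. It is independent of $f$ and of the algorithm, and it is used only in the analysis.

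(3.8) **Lemma:** Let $d_j=3(\kappa-1)\kappa^j$. For $1\le i\le b\le h$ there are real polynomials $\omega_{b,i}$ in $q$ variables with the following properties.

(i) The degree of $\omega_{b,i}$ is at most $d_{b-i}$, and the largest modulus of its coefficients is one.

(ii) The polynomial $\omega_{b,i}$ is a measurable function of $\Gamma$ and of the observations selected in the first $i$ blocks.

(iii) Set $\Omega_b(z)=\theta(z)\prod_{i=1}^b\omega_{b,i}(\Gamma z)$, and $\Omega_0=\theta$. For $0\le b\le h$ and every polynomial $P$ of degree at most two,

(3.9) $$\Omega_bP\in U_{bv},\qquad \|\Omega_bP\|\le C^NN!\,\|P\|_1,$$

where $\|P\|_1$ is the sum of the moduli of the coefficients of $P$.

**Proof:** Let $D_j=d_0+\dots+d_{j-1}=3\kappa^j-3$, so that $d_j=(\kappa-1)(D_j+3)$. We fix $b$ and construct the polynomials in the order $i=1,\dots,b$. Write $d=d_{b-i}$ and $D=D_{b-i}$.

For a scalar algorithm, we require that the $v$ functionals of block $i$ vanish on
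$$\theta(z)\,(\omega_{b,1}\cdots\omega_{b,i}\,Q)(\Gamma z)\,P(z)$$
whenever $\deg Q\le D$ and $\deg P\le2$. These are at most $v\binom{n+2}2\binom{q+D}q$ homogeneous linear conditions on the $\binom{q+d}q$ coefficients of $\omega_{b,i}$. By (3.4),
$$\binom{q+d}q\Big/\binom{q+D}q=\prod_{l=1}^q\frac{(\kappa-1)D+3(\kappa-1)+l}{D+l}>v\binom{n+2}2 .$$
Hence there is a nonzero solution. The product of the factors still to be constructed has degree at most $D$, so it is one of the permitted $Q$.

For a line algorithm, we require that $\omega_{b,i}$ have degree at most $d_0$, and that it vanish together with its gradient on the image under $\Gamma$ of each line of block $i$. These are at most $v(q+1)(d_0+1)$ conditions. By (3.5) there is again a nonzero solution.

In both cases we select a solution by Gaussian elimination and normalize it. Since $D_b+2\le N$, we obtain $\Omega_bP\in U_{bv}$. The norm $\|\cdot\|_1$ is submultiplicative, and $\|\omega_{b,i}(\Gamma\,\cdot)\|_1\le(1+qn)^{d}$. This gives the estimate in (3.9). □

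The next lemma will be applied to the Hessians which a block of observations fails to detect. Matrices carry the Frobenius norm.

(3.10) **Lemma:** There is a $c\in(0,1/n]$, depending only on $n$ and $q$, with the following property. For every space $S$ of real symmetric $n\times n$ matrices with $\dim S>(q-1)n$, there is a nonempty set $X$ of unit vectors such that to each $\mu\in X$ there corresponds a $q$-dimensional subspace $E_\mu\subset\mathbb R^n$ satisfying

(3.11) $$\{\mu'\in E_\mu\mid\|\mu'\|=1\}\subset X\cap\{B\mu\mid B\in S,\ \|B\|\le1/c\}.$$

**Proof:** We may assume that $\dim S=(q-1)n+1$. The subspaces of this dimension form a compact set. It is therefore enough to find a constant which serves in a neighborhood of a given $S$.

Start with $S'=S$, and let $Z$ denote the common kernel of the matrices in $S'$. If some $\mu\notin Z$ satisfies $\dim S'\mu<q$, replace $S'$ by $\{B\in S'\mid B\mu=0\}$. This lowers $\dim S'$ by at most $q-1$ and raises $\dim Z$. After at most $n$ replacements we arrive at a space $S'\ne\{0\}$ such that $\dim S'\mu\ge q$ for every $\mu\notin Z$. Since the matrices are symmetric, $S'\mu\subset Z^\perp$.

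Let $X$ be the set of unit vectors at distance at least $1/2$ from $Z$. It is nonempty and compact. The $q$-th singular value of the map $B\mapsto B\mu$ on $S'$ is positive and continuous for $\mu\in X$, and so it is at least some $a>0$. Thus each $\mu\in X$ has a $q$-dimensional space $S_\mu\subset S'$ on which $\|B\mu\|\ge a\|B\|$.

Now let $\tilde S$ be so close to $S$ that the orthogonal projection $\tilde B$ of any $B\in S$ onto $\tilde S$ satisfies $\|\tilde B-B\|\le a\|B\|/3$. For $B\in S_\mu$ we then have $\|\tilde B\mu-B\mu\|\le\|B\mu\|/3$. Consequently
$$\|\tilde B\mu\|\ge\tfrac23a\|B\|\ge\tfrac23a\|\tilde B\|,\qquad \operatorname{dist}(\tilde B\mu,Z)\ge\tfrac23\|B\mu\|\ge\tfrac12\|\tilde B\mu\| .$$
Hence (3.11) holds for $\tilde S$, with $E_\mu=\{\tilde B\mu\mid B\in S_\mu\}$ and $c=\min\{2a/3,1/n\}$. □

We shall bound more than the distance from $z_k$ to $\hat z$. We let the algorithm name, together with $z_k$, a unit vector $u_k$, and we charge it only with the error
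$$e_k=|\langle u_k,z_k-\hat z\rangle|\le\|z_k-\hat z\| .$$

(3.12) **Theorem:** Suppose that $f\in\mathcal F_R$ and that the following three conditions hold.

(a) For $0\le k<hv$, every $\chi\in U_{k+1}$ with $\nabla\chi(\hat z)=0$, and every $\mu\in\mathbb R^n$,

(3.13) $$\big|H^{-1/2}\nabla^2\chi(\hat z)H^{-1/2}\mu\big|_k\le K^2\|\chi\|\big(|\mu|_{k+1}+\rho\|\mu\|\big).$$

(b) For $1\le i\le b\le h$ and every partial derivative $\pi=\partial^\alpha\omega_{b,i}$, including $\omega_{b,i}$ itself,

(3.14) $$s_i\|\nabla\pi(\Gamma\hat z)\|\le K^2\big(|\pi(\Gamma\hat z)|+\rho\big).$$

(c) For $1\le k\le hv$,

(3.15) $$|H^{-1/2}u_k|_{hv}\le K^2(e_k+\rho).$$

Then $e_k\ge\rho$ for $1\le k\le hv$.

**Proof:** We show by induction on $b=0,\dots,h$ that

(3.16) $$s_i\ge K^{-\gamma^i}\quad\text{for }1\le i\le b .$$

For $b=0$ there is nothing to prove. Suppose that (3.16) holds for some $b\le h$.

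First we bound $\Omega_b(\hat z)$ from below. Fix $i\le b$, write $\omega=\omega_{b,i}$ and $d=d_{b-i}$, and set
$$M_j=\rho+\max_{|\alpha|=j}|\partial^\alpha\omega(\Gamma\hat z)| .$$
By (3.14) and (3.16), $M_{j+1}\le K^{\gamma^i+3}M_j$. The Taylor expansion of $\omega$ about $\Gamma\hat z$ gives $1\le\|\omega\|_1\le C\max_{j\le d}M_j$. Hence
$$M_0\ge C^{-1}K^{-d(\gamma^i+3)}\ge2K^{-2d\gamma^i}.$$
Since $2d\gamma^i\le6\kappa\gamma^b\le\gamma^{h+1}$, it follows that $|\omega(\Gamma\hat z)|\ge K^{-2d\gamma^i}$. Moreover, $\sum_{i\le b}2d_{b-i}\gamma^i\le12\kappa\gamma^b$, because $\gamma\ge2\kappa$. Therefore

(3.17) $$|\Omega_b(\hat z)|\ge K^{-13\kappa\gamma^b}.$$

Set $A=K^{14\kappa\gamma^b}$. By (3.9), the function $\Omega_b(z)\langle\mu,H^{1/2}(z-\hat z)\rangle$ lies in $U_{bv}$ and has norm at most $K^{1/2}\|\mu\|$. Its gradient at $\hat z$ is $\Omega_b(\hat z)H^{1/2}\mu$. Using it in (3.7), we obtain

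(3.18) $$|\mu|_{bv}\ge A^{-1}\|\mu\|\quad\text{for all }\mu\in\mathbb R^n .$$

Next, suppose that $b<h$. For symmetric $B$, define
$$\chi_B(z)=\tfrac12\,\Omega_b(z)\,\langle H^{1/2}(z-\hat z),BH^{1/2}(z-\hat z)\rangle .$$
Then $\chi_B\in U_{bv}$ and $\|\chi_B\|\le K^{1/2}\|B\|$. Also
$$\nabla\chi_B(\hat z)=0,\qquad H^{-1/2}\nabla^2\chi_B(\hat z)H^{-1/2}=\Omega_b(\hat z)B .$$
Let $S$ be the space of those $B$ for which $\chi_B\in U_{(b+1)v}$, and write $[\mu]_k=|\mu|_k+\rho\|\mu\|$. From (3.13) and (3.17), with $c$ as in Lemma (3.10), we obtain

(3.19) $$[B\mu]_k\le cA\,\|B\|\,[\mu]_{k+1}\quad\text{for } B\in S,\ \mu\in\mathbb R^n,\ bv\le k<(b+1)v .$$

We claim that on some $q$-dimensional subspace

(3.20) $$[\mu]_{(b+1)v}\ge A^{-p-1}\|\mu\| .$$

Consider first a scalar algorithm. By (3.4),
$$\dim S\ge n(n+1)/2-v>(q-1)n,$$
so Lemma (3.10) supplies a set $X$. Let $F(k)=\inf_{\mu\in X}[\mu]_k$. Take $\mu\in X$ and $bv\le j\le(b+1)v-q$.

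The space $U_{j+q-1}$ has codimension at most $q-1$ in $U_j$. Hence the form $|\cdot|_j^2-|\cdot|_{j+q-1}^2$ has rank at most $q-1$, and it vanishes at some unit vector $\mu'\in E_\mu$. By (3.11), $\mu'\in X$ and $\mu'=B\mu$ for some $B\in S$ with $\|B\|\le1/c$. Thus (3.19) gives
$$F(j)\le[\mu']_j=[B\mu]_{j+q-1}\le A\,[\mu]_{j+q}.$$
It follows that $F(j)\le AF(j+q)$. Since $v=pq$, this and (3.18) yield $F((b+1)v)\ge A^{-p-1}$. So (3.20) holds on any of the spaces $E_\mu$.

Consider now a line algorithm. Consecutive lines meet, so the $v$ lines of block $b+1$ and the point $\hat z$ lie in an affine space $\hat z+L$ with $\dim L\le v+1=n-q$. Let $B$ be the orthogonal projector onto a $q$-dimensional subspace $E$ orthogonal to $H^{1/2}L$. Then $\chi_B$ and its gradient vanish on $\hat z+L$, and so $B\in S$. For $\mu\in E$, (3.19) gives $[\mu]_k\le A[\mu]_{k+1}$. Since $v=p$, (3.20) follows from (3.18).

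In both cases, (3.20) implies
$$s_{b+1}+\rho\ge K^{-14\kappa(p+1)\gamma^b}\ge2K^{-\gamma^{b+1}} .$$
Since $\rho\le K^{-\gamma^{b+1}}$, the induction is complete.

Finally, (3.18) with $b=h$, together with (3.15), gives $e_k+\rho\ge K^{-14\kappa\gamma^h-3}\ge2\rho$. □

It remains to show that conditions (a), (b) and (c) fail only with very small probability. All three rest on one fact: a function which is already known after $k$ observations is seldom much smaller at $\hat z$ than its variation over the remaining uncertainty in $\hat z$.

Let $\mathcal A_k$ be the $\sigma$-field generated by the random input of the algorithm, by $\Gamma$, by the $c_\alpha$ with $|\alpha|>N$, and by the first $k$ answers. Note that $U_{k+1}$ is $\mathcal A_k$-measurable, because an observation is selected before it is answered.

(3.21) **Lemma:** Let $\Psi$ be an $\mathcal A_k$-measurable holomorphic map from the complex ball $\|z\|<R+1$ into a finite-dimensional Hermitian space, with $\|\Psi\|\le1$. Then, outside an event of probability at most $C^h/K$, either $f\notin\mathcal F_R$ or

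(3.22) $$\|\Psi'(\hat z)H^{-1}\nabla\varphi(\hat z)\|\le K\big(\|\Psi(\hat z)\|+2^{-T}\big)\quad\text{for all }\varphi\in U_k\text{ with }\|\varphi\|\le1 .$$

**Proof:** Conditionally on $\mathcal A_k$, the function $f$ is the sum of a known function and a standard Gaussian vector in $U_k$. This is clear for $k=0$. Given $\mathcal A_k$, the next answer determines, and is determined by, the component of that vector orthogonal to $U_{k+1}$. The component in $U_{k+1}$ is independent of it. The assertion therefore follows by induction.

Choose an $\mathcal A_k$-measurable orthonormal basis of $U_k$, and set $\Lambda=K/(2\sqrt{\dim\mathcal P})$. It suffices to establish (3.22), with $2\Lambda$ in place of $K$, for each basis vector $\varphi$. We condition on $\mathcal A_k$ and on the coordinates along the other basis vectors. Then $\Psi$ is fixed, and $f=f_t=\tilde f+t\varphi$, where $\tilde f$ is fixed and $t$ is standard normal.

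Suppose that $f_{t_0}\in\mathcal F_R$, with minimizer $\hat z_0$ and Hessian $H_0$ at that point. By the definition of $\mathcal F_R$, by (3.2) and by the Cauchy estimates, there is a $\delta\in(0,1)$, depending only on $n$ and $R$, with the following property. For complex $t$ with $|t-t_0|<5\delta$, the map $z\mapsto z-H_0^{-1}\nabla f_t(z)$ is a contraction of a fixed complex ball about $\hat z_0$ of radius less than one.

The fixed point $\zeta(t)$ is holomorphic in $t$ and is real for real $t$. For real $t$ with $f_t\in\mathcal F_R$, it is the minimizer of $f_t$, and
$$\zeta'(t)=-\nabla^2f_t(\zeta(t))^{-1}\nabla\varphi(\zeta(t)).$$
Thus, with $Y(t)=\Psi(\zeta(t))$, the left side of (3.22) equals $\|Y'(t)\|$.

Let $Y_T$ be the Taylor polynomial of $Y$ at $t_0$ of degree $T$. Since $\|Y\|\le1$, for $|t-t_0|\le\delta$ we have
$$\|Y-Y_T\|\le2^{-T},\qquad\|Y'-Y_T'\|\le\delta^{-1}2^{-T}.$$
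In a suitable orthonormal basis, $Y_T$ has at most $T+1$ nonzero components. If $t$ is at distance at least $T/\Lambda$ from all their roots, then each has logarithmic derivative at most $\Lambda$ in modulus. For such $t$, since $\Lambda\ge1/\delta$,
$$\|Y'(t)\|\le\Lambda\|Y_T(t)\|+\delta^{-1}2^{-T}\le2\Lambda\big(\|Y(t)\|+2^{-T}\big).$$
The excluded real $t$ have Lebesgue measure at most $2T^2(T+1)/\Lambda$.

Divide the real axis into intervals of length $\delta$. Apply this argument in each interval which contains a point $t_0$ with $f_{t_0}\in\mathcal F_R$. The maxima of the normal density over all the intervals have sum at most $C$. Hence the probability of failure for one basis vector is at most $CT^3/\Lambda$. Summing over the basis gives the bound $C^h/K$. □

(3.23) **Lemma:** Outside an event of probability at most $C^h/K$, either $f\notin\mathcal F_R$ or condition (a) of Theorem (3.12) holds.

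**Proof:** Fix $k<hv$ and an $\mathcal A_k$-measurable orthonormal basis $\varphi_1,\dots,\varphi_J$ of $U_{k+1}$. We use this basis to identify $U_{k+1}$ with $\mathbb R^J$. With $\partial_\lambda$ denoting the derivative along $\lambda$, define
$$G(z)\lambda=\big(\partial_\lambda\varphi_1(z),\dots,\partial_\lambda\varphi_J(z),\ \rho\lambda\big),\qquad \Psi(z)=G(z)\mathbf e_1\wedge\dots\wedge G(z)\mathbf e_n .$$
By (3.2), $\|\Psi\|\le C$ on the ball $\|z\|<R+1$. Also $\|\Psi(\hat z)\|\ge\rho^n\ge2^{-T}$. We apply Lemma (3.21) to $\Psi/C$. Outside its exceptional event, if $f\in\mathcal F_R$, then
$$\|\Psi'(\hat z)w\|\le CK\|\Psi(\hat z)\|$$
for every $w=H^{-1}\nabla\varphi(\hat z)$ with $\varphi\in U_k$ and $\|\varphi\|\le1$.

Let $\mu\ne0$ and $\lambda=H^{-1/2}\mu$. Complete $\lambda_1=\lambda/\|G(\hat z)\lambda\|$ to a basis $\lambda_1,\dots,\lambda_n$ of $\mathbb R^n$ such that the vectors $a_i=G(\hat z)\lambda_i$ are orthonormal. Then
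$$\Psi(z)=\pm\|\Psi(\hat z)\|\;G(z)\lambda_1\wedge\dots\wedge G(z)\lambda_n .$$
If $\chi\in U_{k+1}$ and $\nabla\chi(\hat z)=0$, the vector $a_0=(\chi,0)$ is orthogonal to $a_1,\dots,a_n$.

Differentiate the last identity at $\hat z$ along $w$, and take the inner product with $a_0\wedge a_2\wedge\dots\wedge a_n$. Every term which retains the factor $a_1$ contributes zero. The remaining term contributes $\pm\|\Psi(\hat z)\|\langle\nabla^2\chi(\hat z)\lambda_1,w\rangle$. Therefore
$$|\langle\nabla^2\chi(\hat z)\lambda,w\rangle|\le CK\|\chi\|\,\|G(\hat z)\lambda\|\le CK\|\chi\|\big(|\mu|_{k+1}+\rho\sqrt R\,\|\mu\|\big).$$
Maximizing over $\varphi$ gives (3.13). There are only $hv$ values of $k$, so the probability bound follows. □

(3.24) **Lemma:** Outside an event of probability at most $C^h/K$, either $f\notin\mathcal F_R$ or conditions (b) and (c) of Theorem (3.12) hold.

**Proof:** There are at most $C^h$ derivatives $\pi=\partial^\alpha\omega_{b,i}$ with $|\alpha|\le N$, and all the others vanish. Each is $\mathcal A_{iv}$-measurable, and $|\pi(\Gamma z)|\le C^NN!\le K$ for $\|z\|<R+1$. We apply Lemma (3.21) to $\pi(\Gamma z)/K$ at time $iv$. Since $K2^{-T}\le\rho$, we obtain
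$$|H^{-1/2}\Gamma^{\mathsf T}\nabla\pi(\Gamma\hat z)|_{iv}\le K\big(|\pi(\Gamma\hat z)|+\rho\big).$$

Let the columns of the $n\times q$ matrix $W_i$ be orthonormal eigenvectors for the $q$ largest eigenvalues of $|\cdot|_{iv}^2$. Then $|\mu|_{iv}\ge s_i\|W_i^{\mathsf T}\mu\|$ for all $\mu$. Hence (3.14) holds provided that the least singular value of $\Gamma H^{-1/2}W_i$ is at least $1/K$.

Neither $H$ nor $W_i$ depends on $\Gamma$. Given $f\in\mathcal F_R$ and the random input, the rows of the square matrix $\Gamma H^{-1/2}W_i$ are therefore independent, and their norms and densities are bounded by $C$. If its least singular value is below $1/K$, then some row lies within $\sqrt q/K$ of the span of the others. This has probability at most $C/K$. Summing over $i$ settles (b).

For (c), we apply Lemma (3.21) at time $hv$ to
$$\Psi(z)=\frac{\langle u_k,z-z_k\rangle}{R+1+|\langle u_k,z_k\rangle|}.$$
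Since $|\langle u_k,z_k\rangle|\le R+e_k$, we obtain
$$|H^{-1/2}u_k|_{hv}\le K\big(e_k+(2R+1+e_k)2^{-T}\big),$$
which implies (3.15). □

We can now remove the hypotheses of Theorem (3.12).

(3.25) **Theorem:** There is an absolute constant $C_0$ with the following property. Let $f_0$ be a real entire function, let $\varepsilon>0$, and let $f=f_0+\varepsilon\xi$, with $\xi$ as in (3.1). Apply to $f$ any algorithm in the sense of (1.3), which may depend on $f_0$ and $\varepsilon$. Then, almost surely on the event $f\in\mathcal F$, the upper efficiency is at most

(3.26) $$\frac{2\log n+2\log\log n+C_0}{n^2}\qquad\text{for a scalar algorithm and } n\ge2,$$

(3.27) $$\frac{\log n+C_0}{n}\qquad\text{for a line algorithm and } n\ge4 .$$

The same bounds hold for the errors $|\langle u_k,z_k-\hat z\rangle|$, where the unit vectors $u_k$ are chosen by the algorithm.

**Proof:** The observations are linear, so we may divide $f$ by $\varepsilon$ and assume that $\varepsilon=1$. Fix admissible integers and $R$.

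The probabilities $C^h\exp(-(2\kappa)^h)$ in Lemmas (3.23) and (3.24) are summable over $h$. By the Borel-Cantelli lemma and Theorem (3.12), almost surely on the event $f\in\mathcal F_R$ we have, for all large $h$,
$$\|z_k-\hat z\|\ge e_k\ge\exp\big(-\gamma(2\kappa\gamma)^h\big),\qquad 1\le k\le hv .$$
We take $h=\lceil k/v\rceil$ and then the union over $R$. It follows that, almost surely on the event $f\in\mathcal F$, the upper efficiency is at most

(3.28) $$\frac{\log(2\kappa\gamma)}v=\frac{\log\big(30\kappa^2(p+1)\big)}v .$$

It remains to choose the integers. For large $n$, let $\kappa=3$ and $q=\lceil n/\log n\rceil$.

For a scalar algorithm, take $p=\lfloor n(n+1)/(2q)\rfloor-n$ and $v=pq$. Then $v+qn\le n(n+1)/2$. The product in (3.4) equals $2^5\prod_{l=6}^q(l+6)/l$. This is at least a constant multiple of $q^6$, while $v\binom{n+2}2=O(n^4)$. Hence the integers are admissible. Since
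$$p+1\le n\log n,\qquad v=\tfrac12n^2\big(1-O(1/\log n)\big),$$
the bound (3.28) gives (3.26).

For a line algorithm, take $v=p=n-q-1$. The inequality in (3.5) becomes $\binom{q+6}6>7v(q+1)$, which holds for large $n$. Now (3.28) gives (3.27).

For the finitely many remaining $n$, take $p=q=v=1$ in the scalar case, and $q=2$, $p=v=n-3$ in the line case. These integers are admissible when $\kappa$ is large enough. Then (3.28) is finite, and it suffices to enlarge $C_0$. □

Theorems (2.2) and (3.25) together establish (1.7) and (1.8).

(3.29) **Corollary:** Consider any algorithm which solves systems $\Phi(z)=0$ in $\mathbb R^n$, $n\ge2$, by observing one continuous linear functional of $\Phi$ at a time, under the rules of (1.3). There is an entire map $\Phi$, with uniformly positive definite Jacobian, on which its upper efficiency is almost surely at most (3.26). Consequently, the methods of Theorem (1.6), with $r=\lceil n/\log n\rceil$, have the greatest possible worst-case efficiency, up to a factor $1+o(1)$ as $n\to\infty$.

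**Proof:** A continuous linear functional of $\Phi=\nabla f$ is a continuous linear functional of $f$. Apply Theorem (3.25) with $f_0(z)=\|z\|^2/2$, and with $\varepsilon$ so small that $f\in\mathcal F$ with positive probability. By Fubini's theorem, there is a fixed $f\in\mathcal F$ for which the bound holds for almost every random input. As $\varepsilon\to0$, the origin becomes an arbitrarily good starting point, so locally convergent methods are covered as well. □

## Conclusion

We have found, to leading order in the dimension, the least number of linear measurements with which a uniformly convex entire function can be minimized to very high accuracy. For an error $\delta\to0$, it is about $\dfrac{n^2}{2\log n}\log\log\dfrac1\delta$. This number of function values suffices for every such function. For almost every Gaussian perturbation, no choice of functionals, memory or randomization lowers the leading term, even when only one coordinate of the minimizer is wanted.

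The results also measure what an infinite line search can contribute. Complete knowledge of the function and its gradient on each search line gives, to leading order, the same efficiency as one gradient per line. The efficiency guaranteed by the $n$-step quadratic rate in [1] is within a factor $(1+o(1))\log_2n$ of the greatest one possible.

Our upper and lower bounds differ in the term of order $\log\log n$, and we have not determined the exact optimal order for any fixed $n$. We have counted observations in exact arithmetic, and have not counted storage or other operations. Special families, such as polynomials or functions with sparse Hessians, are null sets for our measure and may allow faster algorithms.
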